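\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ad}{\mathrm{ad}}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Convex Splitting for Quantum Channels]{A Single-Letter Rate for Convex Splitting of Quantum Channels\\ with an Application to Resource Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

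\begin{abstract}
Convex splitting hides a quantum object at a random position among copies of a background. We determine the randomness needed to hide $n$ uses of a channel $\cN$ among uses of a channel $\cM$, for finite-dimensional channels with finite relative entropy. The observer may use entangled inputs, or probe the slots adaptively in their given order. The usual construction keeps the $n$ uses in one block. Its threshold is the regularized channel relative entropy, and we find its exact error exponent at every rate. This construction is not optimal in general. By scattering the uses over at most $n^3$ slots we attain the \emph{single-letter} channel relative entropy, and a strong converse holds at that rate.

We then determine the asymptotic cost of erasing the resource of a channel in diamond norm. The result covers convex resource theories with natural closure properties in which complete depolarization, swaps and a unitary one-design on the input are free. The cost is a regularized relative entropy between Choi states. It can be strictly smaller than the rate of the smooth log-robustness.
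\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\emph{Convex splitting} \cite{ADJ17} conceals a quantum state by putting it at a random position in a long row of background states. It underlies protocols for message compression and for the erasure of quantum resources \cite{ADJ17,AHJ18,BM18}. Cheng and Gao \cite{CG23} analyzed its trace-distance error with Kosaki's weighted $L_p$ norms. They showed that the error falls from one to zero as the rate of randomness crosses the relative entropy. Exact exponents \cite{CGLQ26,LL26} and dimension-free one-shot bounds \cite{Wil26} have since been obtained for states.

Less is known when the hidden object is a \emph{channel}, so that the observer chooses its input. Liu and Winter \cite{LW19} proved a convex-split lemma for channels in terms of the max-relative entropy, and a multipartite version based on a R\'enyi divergence of order two appears in \cite{Ind26}. The difficulty is that the channel relative entropy $D(\cN\|\cM)$ is not additive. Entangled inputs discriminate channels at the regularized rate $D^{\reg}(\cN\|\cM)$, which can be strictly larger \cite{FFRS20}.

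Our setting is the following. Let $\cN,\cM:A\to B$ be finite-dimensional channels with $D(\cN\|\cM)<\infty$. A \emph{splitting scheme} of size $K$ for $n$ uses consists of a number $N$ of slots, $n$-element subsets $S_1,\dots,S_K$ of $[N]:=\{1,\dots,N\}$, and a probability vector $(p_i)$. It produces the channel
\begin{align}\label{eq:mixture}
\Omega:=\sum_{i=1}^K p_i\,\cN^{\otimes S_i}\otimes\cM^{\otimes [N]\setminus S_i}.
\end{align}
Its error is $\Delta^\diamond:=\frac12\|\Omega-\cM^{\otimes N}\|_\diamond$. We also consider the error $\Delta^{\ad}\ge\Delta^\diamond$ against an observer with quantum memory who uses the slots adaptively, once each, in the order $1,\dots,N$. The observer knows the scheme but not the index $i$. Ordinary convex splitting is the \emph{block scheme}: $N=nK$, the sets $S_i$ are consecutive disjoint blocks, and $p_i=1/K$. We write $\Delta^\diamond_{n,K}$ and $\Delta^{\ad}_{n,K}$ for its errors. Two questions arise.
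\begin{align}
&\textbf{What is the least size $K_\eps(n)$ of a scheme with error at most $\eps$?}\tag{Q1}\label{Q1}\\
&\textbf{How fast does the error of the block scheme decay?}\tag{Q2}\label{Q2}
\end{align}

Our main result answers \eqref{Q1} without regularization (Theorems~\ref{theo:direct} and \ref{theo:converse}). For either error criterion and every $\eps\in(0,1)$,
\begin{align}\label{eq:main}
\lim_{n\to\infty}\frac1n\log K_\eps(n)=D(\cN\|\cM).
\end{align}
At most $n^3$ slots are needed. Thus the non-additive quantity $D(\cN\|\cM)$ is the exact rate of a task in which the adversary may use entanglement and adaptivity.

For \eqref{Q2}, let $\cN\ne\cM$, $R\ge0$ and $K=\lceil \e^{nR}\rceil$. For either criterion we prove (Theorems~\ref{theo:exponent} and \ref{theo:exact})
\begin{align}\label{eq:exact}
\lim_{n\to\infty}-\frac1n\log\Delta_{n,K}
=\sup_{1<\alpha\le2}\frac{\alpha-1}{\alpha}\left(R-D_\alpha^{*,\reg}(\cN\|\cM)\right),
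\end{align}
where $D_\alpha^{*,\reg}$ is the regularized sandwiched R\'enyi divergence. By the strong converse of Gao, Ji and Liu \cite{GJL26}, this exponent is positive for $R>D^{\reg}(\cN\|\cM)$. Below that rate the error tends to one. For states the block scheme has the optimal rate. For channels, \eqref{eq:main} shows that it is suboptimal whenever $D<D^{\reg}$, which already happens for qubit channels \cite{FFRS20}.

We apply the method to \emph{resource erasure}, where random free unitaries before and after a channel must turn it into an approximately free channel. For states the cost is the regularized relative entropy of resource \cite{GPW05,AHJ18,BM18}. Liu and Winter \cite{LW19} introduced the channel version and related it to the smooth log-robustness, which suggests an answer governed by the worst input. We find a different answer. Suppose that the theory is convex, has the closure properties listed in Section~\ref{sec:erasure}, and that complete depolarization, swaps and a one-design on the input are free. Then for every $\eps\in(0,1)$ (Theorem~\ref{theo:erasure}),
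\begin{align}\label{eq:erasure}
\lim_{n\to\infty}\frac1n\mathrm{Cost}_\eps(\cN^{\otimes n})
=\lim_{n\to\infty}\frac1n\min_{\cM_n\text{ free}}D\big(J_{\cN}^{\otimes n}\,\big\|\,J_{\cM_n}\big),
\end{align}
where $J$ denotes the normalized Choi state. Only the maximally entangled input appears, although the error is measured in diamond norm.

Our starting point is the weighted-norm formulation of \cite{CG23}, which we move to the environment of $\cM$. There the observer's whole strategy becomes the choice of a weight. Estimates on the environment are familiar from channel estimation \cite{FI08}. Gao, Ji and Liu \cite{GJL26} also approximate dilations, and obtain dominated subchannels at rates above $D^{\reg}$. To go below $D^{\reg}$, we show that a few randomly sampled environments look like a mixture of those produced by independent inputs. A stopping argument then lets us derandomize against all adaptive observers at once. Sparse placement is borrowed from covert communication \cite{Blo16}, and derandomization by operator concentration from Ahlswede and Winter \cite{AW02}.

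Section~\ref{sec:prelim} sets up the formulation and proves three lemmas. Section~\ref{sec:rate} treats \eqref{Q1}, Section~\ref{sec:exponents} treats \eqref{Q2}, and Section~\ref{sec:erasure} treats erasure. Section~\ref{sec:conclusions} discusses what remains open.

\section{Preliminaries and Convex Splitting for Channels}\label{sec:prelim}

All spaces are finite-dimensional and logarithms are natural. We write $\|X\|$ for the operator norm, $|X|^2:=X^\dagger X$, $\re X:=(X+X^\dagger)/2$, and $\pi$ for the maximally mixed state. For $\alpha>1$,
\[
D(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)],\qquad
D_\alpha^*(\rho\|\sigma):=\frac1{\alpha-1}\log\Tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],
\]
with the value $+\infty$ unless the support of $\sigma$ contains that of $\rho$. Let $\cN_\rho$ be the output of $\mathrm{id}\otimes\cN$ on a purification of $\rho$, so that $J_\cN=\cN_\pi$. Define
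\[
D(\cN\|\cM):=\sup_\rho D(\cN_\rho\|\cM_\rho),\qquad
D^{\reg}(\cN\|\cM):=\lim_{k\to\infty}\tfrac1kD(\cN^{\otimes k}\|\cM^{\otimes k}),
\]
and define $D_\alpha^*(\cN\|\cM)$ and $D_\alpha^{*,\reg}(\cN\|\cM)$ in the same way. For $\omega\ge0$, Kosaki's norms are
\[
\|X\|_{p,\gamma,\omega}:=\big\|\omega^{\frac{1-\gamma}p}X\omega^{\frac\gamma p}\big\|_p,
\qquad \|X\|_{p,\omega}:=\|X\|_{p,1/2,\omega}.
\]

In Sections~\ref{sec:prelim}--\ref{sec:exponents} we assume $D(\cN\|\cM)<\infty$. Equivalently, $\lambda\cM-\cN$ is completely positive for some $\lambda$. Fix a Stinespring isometry $V:A\to BE$ of $\cM$. The Radon--Nikodym theorem for completely positive maps \cite{Rag03} gives an operator $g\ge0$ on $E$ with
\begin{align}\label{eq:g}
\cN(\cdot)=\Tr_E[gV(\cdot)V^\dagger],\qquad V^\dagger gV=\one_A .
\end{align}
In particular $\|g\|\ge1$. Let $g_S$ act as $g$ on $E_l$ for $l\in S$ and as the identity elsewhere.

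A \emph{tester} for $N$ slots prepares a pure state of the first input and a memory. Between slots it applies an isometry from the memory and the last output to a new memory and the next input. Every adaptive strategy can be purified to this form, and a parallel input is a special case. The error $\Delta^{\ad}$ is the largest trace distance between a tester's final states for $\Omega$ and for $\cM^{\otimes N}$.

Put $V$ in every slot. The result is a pure state $\Psi$ of the tester and $E^N$. Let $\cW_N$ be the set of all marginals $\omega=\Psi_{E^N}$ obtained in this way. It is compact and convex, being a linear image of a set of quantum combs \cite{CDP09}. For instance, $\cW_1=\{\Tr_B V\rho V^\dagger:\rho\text{ a state}\}$.

The tester never touches $E^N$. Hence its final state is $\Tr_{E^N}[g_S\Psi]$ when $\cN$ occupies the slots in $S$. In Schmidt bases of $\Psi$, this matrix is the transpose of $\sqrt\omega\,g_S\sqrt\omega$. Therefore
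\begin{align}\label{eq:formulation}
\boxed{\;\Delta^{\ad}=\frac12\max_{\omega\in\cW_N}\Big\|\sum_{i=1}^K p_i\,g_{S_i}-\one\Big\|_{1,\omega}.\;}
\end{align}
The same identity without the maximum holds for each individual tester. Likewise,
\begin{align}\label{eq:renyi}
\|g_S\|_{\alpha,\omega}^\alpha=\exp\Big\{(\alpha-1)D_\alpha^*\big(\Tr_{E^N}[g_S\Psi]\,\big\|\,\Tr_{E^N}\Psi\big)\Big\}.
\end{align}

Let $\cW$ be a nonempty set of states on a space $F$. We call a state $\omega$ on $F^{\otimes b}$ \emph{adapted to $\cW$} if
\begin{align}\label{eq:adapted}
\Tr[\omega(Z\otimes y)]\le\Tr[\omega Z]\,\sup_{\nu\in\cW}\Tr[\nu y]
\end{align}
for every $j$, every $Z\ge0$ on the first $j-1$ factors, and every Hermitian $y$ on the $j$th factor. If $\Tr[\nu y]$ is constant on $\cW$, then equality holds, and it extends by linearity to all $Z$.

Suppose $\omega\in\cW_N$ and $Z\ge0$ acts on $E_1\cdots E_l$. Applying $\sqrt Z$ after slot $l$ and normalizing gives an initial state for a tester of the later slots. So
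\begin{align}\label{eq:conditional}
\text{the marginal of }\sqrt Z\omega\sqrt Z\text{ on }E_{l+1}\cdots E_{l+j}\text{ lies in }\Tr[\omega Z]\cdot\cW_j .
\end{align}
Consequently every state in $\cW_{bL}$ is adapted to $\cW_L$, and also to $\cW_1$. By \eqref{eq:g}, $\Tr[\omega g_S]=1$ for all $S$.

Our first lemma is a covering lemma which holds for all adapted weights simultaneously.

\begin{lemm}[Uniform covering]\label{lemm:covering}
Let $\kappa\in(0,1)$, $\delta:=32^{-1/\kappa}$ and $\lambda,\Lambda\ge1$. Let $\cW$ be a nonempty set of states on a space $F$ of dimension $d$, and let $X$ be a random variable with finitely many values. Suppose that operators $c_x=a_x+e_x$ on $F$ satisfy, for all $x$ and all $\nu\in\cW$,
\[
\Tr[\nu|c_x|^2]=1,\qquad \|a_x\|^2\le\lambda,\qquad\|e_x\|^2\le\Lambda,\qquad \E\Tr[\nu|e_X|^2]\le\delta .
\]
For $b\ge16$ put $H:=(4\lambda)^b\Lambda^{\lceil\kappa b\rceil}$ and $K:=\lceil 6Hb^8\log(4bd^b)\rceil$. Then there are sequences $\mathbf x_1,\dots,\mathbf x_K$ of length $b$ such that every $\omega$ adapted to $\cW$ satisfies
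\[
\Big\|\frac1K\sum_{i=1}^K|c_{\mathbf x_i}|^2-\big(\E|c_X|^2\big)^{\otimes b}\Big\|_{1,\omega}\le\frac{11}b,
\qquad\text{where } c_{\mathbf x}:=c_{x_1}\otimes\cdots\otimes c_{x_b}.
\]
\end{lemm}

The second lemma is the source of the single-letter formula. For an operator $Y$ on $E^m$ and an injection $x:[m]\to[L]$, let $Y_x$ denote $Y$ acting on $E_{x(1)}\cdots E_{x(m)}$.

\begin{lemm}[Sampling]\label{lemm:sampling}
Fix $m$ and a Hermitian $Y$ on $E^m$. If $X:[m]\to[L]$ is a uniformly random injection, then
\[
\limsup_{L\to\infty}\ \max_{\omega\in\cW_L}\E\Tr[\omega Y_X]\le\max_{\nu\in\cW_1}\Tr[\nu^{\otimes m}Y].
\]
\end{lemm}

The third is a union bound of a standard kind, which we use for converses.

\begin{lemm}[One-shot converse]\label{lemm:converse}
Let $\xi_1,\dots,\xi_K,\sigma$ be states. Suppose that tests $0\le T_i\le\one$ satisfy $\Tr[\xi_iT_i]\ge1-\eta$ and $\Tr[\sigma T_i]\le\beta$, where $\beta>0$. Then for every probability vector $(p_i)$,
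\[
\frac12\Big\|\sum_ip_i\xi_i-\sigma\Big\|_1\ge1-2\eta-3\sqrt{K\beta}.
\]
\end{lemm}

\subsection{Preliminaries}
We use the following known results.

\begin{fact}[Interpolation {\cite{Kos84}, \cite[Theorem 4.7.1]{BL76}}]\label{fact:interpolation}
Let $\omega>0$, $\gamma,\theta\in[0,1]$, $1\le p_0,p_1\le\infty$ and $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$. The norm $\|\cdot\|_{p,\gamma,\omega}$ is the complex interpolation of the two endpoint norms. Hence, for every $t>0$, each $X$ has a decomposition $X=X_0+X_1$ with
\[
\|X_0\|_{p_0,\gamma,\omega}+t\|X_1\|_{p_1,\gamma,\omega}\le t^\theta\|X\|_{p,\gamma,\omega}.
\]
\end{fact}

\begin{fact}[The weighted $L_1$ norm]\label{fact:L1}
For Hermitian $G$ and $\omega\ge0$, we have $\|G\|_{1,\omega}=\inf\{\Tr[\omega Y]:Y\ge\pm G\}$. This quantity is therefore concave and monotone in $\omega$. Moreover, $\|X^\dagger X'\|_{1,\omega}\le\|X\sqrt\omega\|_2\|X'\sqrt\omega\|_2$ for all $X,X'$.
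\end{fact}

\begin{fact}[Operator Chernoff bound \cite{AW02,Tro12}]\label{fact:chernoff}
Let $Z_1,\dots,Z_K$ be i.i.d.\ operators in dimension $d$, with $0\le Z_i\le H\one$ and mean $\bar Z$. For $\eta\in(0,1)$, the inequalities
\[
\pm\Big(\frac1K\sum_iZ_i-\bar Z\Big)\le\eta(\bar Z+\one)
\]
hold except with probability at most $2d\exp\{-K\eta^2/(3H+3)\}$.
\end{fact}
This is \cite[Theorem 1.1]{Tro12} applied to $(\bar Z+\one)^{-1/2}(Z_i+\one)(\bar Z+\one)^{-1/2}$.

\begin{fact}[Quantum de Finetti theorem \cite{HM76}]\label{fact:definetti}
Let $\omega^{(j)}$, $j\ge1$, be permutation-invariant states on $E^j$ that are consistent under partial traces. Then $\omega^{(j)}=\int\nu^{\otimes j}\,\mathrm d\mu(\nu)$ for a single probability measure $\mu$.
\end{fact}

\begin{fact}[Sandwiched R\'enyi divergence]\label{fact:renyi}
Let $\alpha>1$.
\begin{enumerate}
\item[(i)] $D_\alpha^*\to D$ as $\alpha\downarrow1$, both for states and for channels \cite{CMW16}.
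\item[(ii)] For states $\rho,\sigma$ on $A$ and a reference, $D_\alpha^*(\cN(\rho)\|\cM(\sigma))\le D_\alpha^*(\rho\|\sigma)+D_\alpha^{*,\reg}(\cN\|\cM)$ \cite{FF21}.
\item[(iii)] There are measurements on $m$ copies whose outcome laws under $\rho^{\otimes m}$ and $\sigma^{\otimes m}$ have classical R\'enyi divergence $mD_\alpha^*(\rho\|\sigma)-o(m)$ \cite{MO15}.
\end{enumerate}
\end{fact}

\begin{fact}[Stein lemmas]\label{fact:stein}
\hfill
\begin{enumerate}
\item[(i)] If $R<D(\xi\|\sigma)$, there are tests $T_n$ with $\Tr[\xi^{\otimes n}T_n]\to1$ and $\Tr[\sigma^{\otimes n}T_n]\le\e^{-nR}$ \cite{HP91}.
\item[(ii)] Let $\mathcal S_n$ be compact convex sets of states on $n$ copies of a system. Suppose that they are closed under tensor products, permutations and partial traces, and that $\mathcal S_1$ contains an invertible state. If $R<\lim_n\frac1n\min_{\sigma\in\mathcal S_n}D(\xi^{\otimes n}\|\sigma)$, there are tests with $\Tr[\xi^{\otimes n}T_n]\to1$ and $\max_{\sigma\in\mathcal S_n}\Tr[\sigma T_n]\le\e^{-nR}$ \cite{HY24,Lam24}.
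\item[(iii)] If $R>D^{\reg}(\cN\|\cM)$, there is $\zeta>0$ with the following property for all large $k$. Every parallel test that accepts $\cM^{\otimes k}$ with probability at most $\e^{-kR}$ accepts $\cN^{\otimes k}$ with probability at most $\e^{-k\zeta}$ \cite{GJL26}.
\end{enumerate}
\end{fact}
Part (ii) is needed only for the converse in Theorem~\ref{theo:erasure}, and part (iii) only for the positivity of the exponent in Theorem~\ref{theo:exact}.

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lemm:covering}]
Put $r:=\lceil\kappa b\rceil$ and $\eta:=b^{-4}$. Expand $c_{\mathbf x}=\bigotimes_j(a_{x_j}+e_{x_j})$ into words in the letters $a$ and $e$. Let $T(\mathbf x)$ be the sum of the words with fewer than $r$ letters $e$. Let $F_j(\mathbf x)$, acting on the first $j$ factors, be the sum of the words of length $j$ whose last letter is their $r$th letter $e$. Sorting the words by the position of that letter gives
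\begin{align}\label{eq:stopping}
c_{\mathbf x}=T(\mathbf x)+\sum_{j=1}^bF_j(\mathbf x)\otimes c_{x_{j+1}}\otimes\cdots\otimes c_{x_b}.
\end{align}
Each sum contains at most $2^b$ words, so $\|T(\mathbf x)\|^2\le H$ and $\|F_j(\mathbf x)\|^2\le H$.

Let $\mathbf X$ consist of $b$ independent copies of $X$, and let $\omega$ be adapted to $\cW$. On $\cW$ we have $\E\Tr[\nu|a_X|^2]\le(1+\sqrt\delta)^2\le4$. For a word $u$, the operator $\E|u(\mathbf X)|^2$ is a tensor product of positive operators. If $u$ has $r$ letters $e$, repeated use of \eqref{eq:adapted} gives $\E\Tr[\omega|u(\mathbf X)|^2]\le4^b\delta^r$. By Minkowski's inequality,
\begin{align}\label{eq:meanF}
\E\Tr[\omega|F_j(\mathbf X)|^2]\le16^b\delta^r\le2^{-b}\le\eta .
\end{align}

Draw $\mathbf x_1,\dots,\mathbf x_K$ independently with the law of $\mathbf X$, and write $\hat\E$ for the average over them. Apply Fact~\ref{fact:chernoff} to the $b+1$ operators $|T|^2,|F_1|^2,\dots,|F_b|^2$. The total failure probability is at most $2(b+1)d^b\e^{-K\eta^2/(6H)}<1$. Fix a sample for which all the inequalities hold. They are operator inequalities, so this choice does not depend on $\omega$. Together with \eqref{eq:meanF}, they give
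\[
\hat\E\Tr[\omega|F_j|^2]\le(1+\eta)\eta+\eta\le3\eta .
\]

Since $\Tr[\nu|c_x|^2]=1$ on $\cW$, the equality case of \eqref{eq:adapted} removes the trailing factors in \eqref{eq:stopping}. That is, for every $\mathbf x$,
\[
\big\|(F_j\otimes c_{x_{j+1}}\otimes\cdots\otimes c_{x_b})\sqrt\omega\big\|_2=\|F_j\sqrt\omega\|_2,
\qquad \|c_{\mathbf x}\sqrt\omega\|_2=1 .
\]
Put $z(\mathbf x):=\|(c_{\mathbf x}-T(\mathbf x))\sqrt\omega\|_2$. By Minkowski's inequality, both $\E z^2$ and $\hat\E z^2$ are at most $s^2$, where $s:=b\sqrt{3\eta}=\sqrt3/b\le1$. Fact~\ref{fact:L1} gives $\big\||c_{\mathbf x}|^2-|T(\mathbf x)|^2\big\|_{1,\omega}\le z(2+z)$. Thus replacing $|c_{\mathbf x}|^2$ by $|T(\mathbf x)|^2$ changes each of the two averages by at most $3s$. Finally,
\[
\big\|\hat\E|T|^2-\E|T|^2\big\|_{1,\omega}\le\eta\big(\E\Tr[\omega|T|^2]+1\big)\le\eta\big((1+s)^2+1\big)\le5\eta .
\]
The total is at most $6s+5\eta\le11/b$.
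\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:sampling}]
Take maximizers $\omega_L$ along a subsequence that attains the limit superior. Let $\omega_L^{(j)}$ be the marginal of $\omega_L$ on $j$ distinct slots, averaged over their ordered choice. After passing to a further subsequence, $\omega_L^{(j)}$ converges for every $j$. The limits are consistent and permutation invariant, so they equal $\int\nu^{\otimes j}\mathrm d\mu(\nu)$ by Fact~\ref{fact:definetti}. It suffices to show that $\mu$ is supported in $\cW_1$.

Let $\nu_0\notin\cW_1$. Separate $\nu_0$ from $\cW_1$ by a Hermitian operator, add a multiple of the identity, and rescale. This gives $y\ge0$ with $\Tr[\nu_0y]>1$ and $\Tr[\nu y]\le1$ on $\cW_1$. Since $\omega_L$ is adapted to $\cW_1$, we have $\Tr[\omega_L\,y^{\otimes S}]\le1$ for every $S\subseteq[L]$. Hence $\int(\Tr[\nu y])^j\mathrm d\mu(\nu)\le1$ for all $j$. It follows that the open neighborhood $\{\nu:\Tr[\nu y]>1\}$ of $\nu_0$ has measure zero.
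\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:converse}]
Let $t:=\sqrt{K\beta}$, and let $\Pi$ be the spectral projection of $\sum_iT_i$ onto $[0,t]$. Markov's inequality gives $\Tr[\sigma\Pi]\ge1-t$. Since $\Pi T_i^2\Pi\le t\one$,
\[
\|\Pi\sqrt{\xi_i}\|_2\le\|\Pi T_i\|+\|(\one-T_i)\sqrt{\xi_i}\|_2\le\sqrt t+\sqrt\eta .
\]
So $\Tr[\xi_i\Pi]\le2t+2\eta$ for every $i$, and the test $\Pi$ gives the claim.
\end{proof}

\section{Sample Complexity (Bounds on Rate)}\label{sec:rate}

The two theorems of this section together prove \eqref{eq:main}.

\subsection{Direct Bound}

\begin{theo}\label{theo:direct}
Suppose $D(\cN\|\cM)<R<\infty$. For all large $n$ there are splitting schemes for $n$ uses, with uniform weights, size at most $\e^{nR}$ and at most $n^3$ slots, such that $\Delta^{\ad}\to0$.
\end{theo}

The slots will be divided into $b$ \emph{frames} of length $L$, each containing $k$ uses of $\cN$. We need two estimates. The first is a truncation for a single known weight. The second shows that fully random positions are hidden.

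\begin{lemm}[Truncation]\label{lemm:truncation}
For every state $\omega$, operator $G\ge0$, $\lambda>0$ and $\alpha>1$, there is an operator $a$ with
\[
\|a\|^2\le\lambda,\qquad \Tr\big[\omega|\sqrt G-a|^2\big]\le\lambda^{1-\alpha}\|G\|_{\alpha,\omega}^\alpha .
\]
\end{lemm}

\begin{proof}
By continuity and compactness we may assume $\omega>0$ and $G\ne0$. Put $h:=\|\sqrt G\|_{2\alpha,1,\omega}=\|G\|_{\alpha,\omega}^{1/2}$. Apply Fact~\ref{fact:interpolation} with $\gamma=1$, $p_0=2$, $p_1=\infty$, $\theta=1-1/\alpha$ and $t=(h/\sqrt\lambda)^\alpha$. It gives $a$ with
\[
\|(\sqrt G-a)\sqrt\omega\|_2+t\|a\|\le t^\theta h=t\sqrt\lambda .
\]
Both claims follow, since $t^2\lambda=\lambda^{1-\alpha}h^{2\alpha}$.
\end{proof}

\begin{lemm}[Dilution]\label{lemm:dilution}
Let $\bar g:=\E g_S$, where $S$ is a uniformly random $k$-element subset of $[L]$. Every $\omega\in\cW_{bL}$ satisfies
\[
\|\bar g^{\otimes b}-\one\|_{1,\omega}^2\le\big(1+k^2\|g\|^k/L\big)^b-1 .
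\]
\end{lemm}

\begin{proof}
Let $\nu\in\cW_L$, and let $S'$ be an independent copy of $S$. Then $\Tr[\nu g_Sg_{S'}]$ equals $1$ if the two sets are disjoint, and is at most $\|g\|^k$ otherwise. They intersect with probability at most $k^2/L$. So $\Tr[\nu\bar g]=1$ and $\Tr[\nu\bar g^2]\le1+k^2\|g\|^k/L$. Now use $\|\bar g^{\otimes b}-\one\|_{1,\omega}^2\le\Tr[\omega(\bar g^{\otimes b}-\one)^2]$ and \eqref{eq:adapted}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:direct}]
\emph{Step 1: Constants.} By Fact~\ref{fact:renyi}(i), choose $\alpha>1$ and $R_0$ with $D_\alpha^*(\cN\|\cM)<R_0<R$. Put $\Gamma:=\max\{\|g\|,\e^{R_0}\}$. Choose $\kappa\in(0,1)$ with $R_0+\kappa\log\Gamma<R$, and let $\delta:=32^{-1/\kappa}$. Then fix $k\ge2$ so large that
\begin{align}\label{eq:constants}
R_0+\kappa\log\Gamma+\frac{2\log4}k<R,\qquad
\e^{-(\alpha-1)k(R_0-D_\alpha^*(\cN\|\cM))}\le\frac\delta4 .
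\end{align}
Write $c:=\sqrt{g^{\otimes k}}$, $\lambda:=\e^{kR_0}$ and $\Lambda:=4\Gamma^k$. None of these depends on $n$.

\emph{Step 2: One truncation for all independent inputs.} By \eqref{eq:renyi}, \eqref{eq:constants} and Lemma~\ref{lemm:truncation}, each $\nu\in\cW_1$ has an operator $a$ with $\|a\|^2\le\lambda$ and $\Tr[\nu^{\otimes k}|c-a|^2]\le\delta/4$. Since $\cW_1$ is compact, finitely many of these operators, $a^1,\dots,a^J$, satisfy
\[
\min_jf_j(\nu)\le\delta/3\quad\text{for all }\nu\in\cW_1,
\qquad\text{where }f_j(\nu):=\Tr[\nu^{\otimes k}|c-a^j|^2].
\]
Perform tomography on $\ell$ further copies of $\nu$, and output an index that minimizes $f_j$ at the estimate. This defines a measurement $\{Q_j\}$ on $E^\ell$. The functions $f_j$ are bounded and uniformly continuous, and tomography is uniformly consistent. So we can fix $\ell$ such that $\sum_j\Tr[\nu^{\otimes\ell}Q_j]f_j(\nu)\le\delta/2$ on $\cW_1$. Define operators on $E^{k+\ell}$ by
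\[
a:=\sum_ja^j\otimes Q_j,\qquad e:=c\otimes\one-a=\sum_j(c-a^j)\otimes Q_j .
\]
The map $(Y_j)_j\mapsto\sum_jY_j\otimes Q_j$ is unital and completely positive. Hence $\|a\|^2\le\lambda$, and the Schwarz inequality gives $|e|^2\le\sum_j|c-a^j|^2\otimes Q_j$. Consequently
\begin{align}\label{eq:pilot}
\|e\|^2\le\Lambda,\qquad\max_{\nu\in\cW_1}\Tr[\nu^{\otimes(k+\ell)}|e|^2]\le\delta/2 .
\end{align}

\emph{Step 3: The scheme.} Let $b:=\lfloor n/k\rfloor$ and $L:=b^2$. Let $X:[k+\ell]\to[L]$ be a uniformly random injection, and put $c_x:=(c\otimes\one)_x=a_x+e_x$. Then $|c_x|^2=g_{x([k])}$ has expectation one in every state of $\cW_L$. By \eqref{eq:pilot} and Lemma~\ref{lemm:sampling}, $\E\Tr[\nu|e_X|^2]\le\delta$ for all $\nu\in\cW_L$ once $n$ is large.

Thus Lemma~\ref{lemm:covering} applies with $F=E^L$ and $\cW=\cW_L$. Each sequence $\mathbf x_i$ marks $k$ slots in each frame, and so defines a set $S_i\subseteq[bL]$ of size $bk$. Lemmas~\ref{lemm:covering} and \ref{lemm:dilution} give
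\begin{align}\label{eq:hidden}
\Big\|\frac1K\sum_ig_{S_i}-\one\Big\|_{1,\omega}\le\frac{11}b+\Big(\e^{k^2\|g\|^k/b}-1\Big)^{1/2}
\end{align}
for every $\omega\in\cW_{bL}$. By \eqref{eq:formulation}, the error tends to zero. Since $\log\dim F^{\otimes b}=O(b^3)$, the size satisfies
\[
\log K\le bk\Big(R_0+\kappa\log\Gamma+\frac{2\log4}k\Big)+O(\log n).
\]

Fewer than $k$ uses remain. Place each of them independently and uniformly in an extra frame of its own. This adds $O(\log n)$ to $\log K$. The errors of independent schemes on consecutive groups of slots are subadditive, because a tester for one group can simulate the others. By Lemma~\ref{lemm:dilution}, each extra frame adds an error $O(L^{-1/2})$. For large $n$, the size is at most $\e^{nR}$ by \eqref{eq:constants}, and the number of slots is at most $(b+k)b^2\le n^3$.
\end{proof}

\begin{remark}
The tomography in Step 2 belongs to the analysis and acts on environments of unmarked slots. The scheme itself only chooses positions.
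\end{remark}

\subsection{Converse Bound}

\begin{theo}\label{theo:converse}
If $R<D(\cN\|\cM)$, then every sequence of splitting schemes for $n$ uses with size at most $\e^{nR}$ has $\Delta^\diamond\to1$, whatever the number of slots.
\end{theo}

\begin{proof}
Choose $\rho$ and $R'$ with $R<R'<D(\cN_\rho\|\cM_\rho)$, and feed an independent purification of $\rho$ into every slot. Let $\xi_i$ be the output when $\cN$ occupies $S_i$, and let $\sigma:=\cM_\rho^{\otimes N}$. Take for $T_i$ the test of Fact~\ref{fact:stein}(i) at rate $R'$, applied to the slots in $S_i$. Lemma~\ref{lemm:converse} gives $\Delta^\diamond\ge1-o(1)-3\e^{-n(R'-R)/2}$.
\end{proof}

\section{Exponents (Bounds on Error)}\label{sec:exponents}

We now turn to the block scheme.

\subsection{Achievable Error Exponent}

\begin{theo}\label{theo:exponent}
Suppose $D(\cN\|\cM)<\infty$. For all $n,K\ge1$ and $\alpha\in(1,2]$,
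\[
\Delta^{\ad}_{n,K}\le3n\|g\|\,\beta,\qquad
\beta:=\e^{-\frac{\alpha-1}\alpha\left(\log K-nD_\alpha^{*,\reg}(\cN\|\cM)\right)} .
\]
\end{theo}

\begin{proof}
Put $t:=K^{-1/2}$ and $\theta:=2(\alpha-1)/\alpha$. We first show that for each $0\le j<n$ there is a decomposition $g^{\otimes j}=d_j+\re w_j$ with
\begin{align}\label{eq:decomposition}
\|d_j\|_{1,\omega}+t\|w_j\sqrt\omega\|_2\le2\beta\qquad\text{for all }\omega\in\cW_j .
\end{align}
For $j=0$, take $d_0=0$ and $w_0=1$. For $j\ge1$, let
\[
f(\omega,w):=\|g^{\otimes j}-\re w\|_{1,\omega}+t\|w\sqrt\omega\|_2 .
\]
Suppose first that $\omega>0$. Apply Fact~\ref{fact:interpolation} with $\gamma=1/2$, $p_0=1$ and $p_1=2$, and take Hermitian parts. This gives a Hermitian $h$ with $\|g^{\otimes j}-h\|_{1,\omega}+t\|h\|_{2,\omega}\le t^\theta\|g^{\otimes j}\|_{\alpha,\omega}$. In an eigenbasis of $\omega$, set $w_{rs}:=2h_{rs}\omega_r/(\omega_r+\omega_s)$. Then $\re w=h$, and
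\[
\|w\sqrt\omega\|_2^2=\sum_{r,s}|h_{rs}|^2\frac{2\omega_r\omega_s}{\omega_r+\omega_s}
\le\sum_{r,s}|h_{rs}|^2\sqrt{\omega_r\omega_s}=\|h\|_{2,\omega}^2 .
\]
So $\inf_wf(\omega,w)\le t^\theta\|g^{\otimes j}\|_{\alpha,\omega}$. This extends to singular $\omega$, because the left side is monotone in $\omega$ and the right side is continuous. For $\omega\in\cW_j$, the right side is at most $\beta$, by \eqref{eq:renyi} and $j$ applications of Fact~\ref{fact:renyi}(ii). The function $f$ is continuous, convex in $w$ and concave in $\omega$. Sion's minimax theorem gives $\inf_w\max_{\omega\in\cW_j}f(\omega,w)\le\beta$, which proves \eqref{eq:decomposition}.

Next, telescope within a block:
\begin{align}\label{eq:telescope}
g^{\otimes n}-\one=\sum_{j=0}^{n-1}\Big(d_j\otimes(g-\one)+\re\big[w_j\otimes(g-\one)\big]\Big).
\end{align}
Fix $j$ and $\omega\in\cW_{nK}$. By \eqref{eq:conditional}, the marginal of $\omega$ on the first $j$ slots of any block lies in $\cW_j$.

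If $Y\ge\pm d_j$, then $Y\otimes(g+\one)\ge\pm d_j\otimes(g-\one)$, and $\Tr[\omega(Y\otimes(g+\one))]=2\Tr[\omega Y]$. By Fact~\ref{fact:L1} and \eqref{eq:decomposition}, we obtain $\|d_j\otimes(g-\one)\|_{1,\omega}\le4\beta$ in every block.

Let $W_i$ be the operator $w_j\otimes(g-\one)$ placed in block $i$. For $i\ne i'$, the last tensor factor of $W_i^\dagger W_{i'}$ is $g-\one$, whose expectation vanishes on $\cW_1$. So $\Tr[\omega W_i^\dagger W_{i'}]=0$ by the equality case of \eqref{eq:adapted}. Since $\|g-\one\|\le\|g\|$,
\[
\Big\|\frac1K\sum_i\re W_i\Big\|_{1,\omega}
\le\frac1K\Big(\sum_i\|W_i\sqrt\omega\|_2^2\Big)^{1/2}\le2\|g\|\beta .
\]
Average \eqref{eq:telescope} over the blocks and use \eqref{eq:formulation}. The result is $\Delta^{\ad}_{n,K}\le n(2+\|g\|)\beta\le3n\|g\|\beta$.
\end{proof}

\subsection{Matching Converse and Threshold}

\begin{theo}\label{theo:exact}
Suppose $\cN\ne\cM$ and $D(\cN\|\cM)<\infty$. Let $R\ge0$ and $K=\lceil\e^{nR}\rceil$. Then \eqref{eq:exact} holds for both $\Delta^\diamond_{n,K}$ and $\Delta^{\ad}_{n,K}$. The exponent is positive if $R>D^{\reg}(\cN\|\cM)$, and both errors tend to one if $R<D^{\reg}(\cN\|\cM)$.
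\end{theo}

\begin{proof}
Theorem~\ref{theo:exponent} gives one inequality in \eqref{eq:exact}. For the other, take a parallel test on one block which accepts $\cN^{\otimes n}$ with probability $p$ and $\cM^{\otimes n}$ with probability $q$, where $p>q>0$. Run it independently on all blocks. Let $Z$ be the number of acceptances minus $Kq$, and put $v:=Kq(1-q)$. The likelihood ratio of the outcomes is $1+(p-q)Z/v$. Under $\cM^{\otimes nK}$ we have $\E Z^2=v$ and $\E Z^4\le3v^2+v$. H\"older's inequality gives $\E|Z|\ge v/\sqrt{1+3v}$, and so
\begin{align}\label{eq:count}
\Delta^\diamond_{n,K}\ge\frac{p-q}{2\sqrt{1+3Kq}} .
\end{align}

Let $\mathcal A$ be the closure of the set of points $(x,y)=-\frac1k(\log p,\log q)$, where $k\ge1$ and $p\ge q>0$ are the acceptance probabilities of a parallel test on $k$ uses. Tests can be run side by side, accepting when all of them accept. Hence $\mathcal A$ is convex. Since $\cN\ne\cM$, some test has $p>q>0$, and points with $p>q$ are therefore dense in $\mathcal A$. Repeat such a test $\lfloor n/k\rfloor$ times in each block. By \eqref{eq:count} and the minimax theorem,
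\begin{align}\label{eq:minimax}
\limsup_{n\to\infty}-\frac1n\log\Delta^\diamond_{n,K}
\le\inf_{\mathcal A}\max_{0\le u\le\frac12}\big(x+u(R-y)\big)
=\max_{0\le u\le\frac12}\Big(uR-\sup_{\mathcal A}(uy-x)\Big).
\end{align}
The term $u=0$ is zero. For $u>0$ and $\alpha:=1/(1-u)$, we claim that
\begin{align}\label{eq:binary}
\sup_{\mathcal A}(uy-x)\ge u\,D_\alpha^{*,\reg}(\cN\|\cM).
\end{align}
By Fact~\ref{fact:renyi}(iii), along a sequence $k\to\infty$ there are inputs and measurements whose outcome laws $P,Q$ have R\'enyi divergence at least $kD_\alpha^{*,\reg}(\cN\|\cM)-o(k)$. Also $P\le\|g\|^kQ$. Let $p_j$ and $q_j$ be the probabilities of the event $\{P/Q\ge2^j\}$, for those $j\ge0$ with $q_j>0$. There are $O(k)$ such indices, and $p_j\ge2^jq_j$. Hence
\[
\sum P^\alpha Q^{1-\alpha}\le1+2^\alpha\sum_jp_j^\alpha q_j^{1-\alpha}.
\]
So one of these tests, or the test that always accepts, has $pq^{-u}\ge\exp\{ukD_\alpha^{*,\reg}(\cN\|\cM)-o(k)\}$. This proves \eqref{eq:binary}. The supremum in \eqref{eq:exact} is nonnegative, because $D_\alpha^{*,\reg}\le\log\|g\|$. Thus \eqref{eq:minimax} yields \eqref{eq:exact}.

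Suppose that $D^{\reg}(\cN\|\cM)<R'<R$. Apply Fact~\ref{fact:stein}(iii) at rate $R'$ and use $p\le\|g\|^kq$. For large $k$, every test satisfies
\[
pq^{-u}\le\max\big\{\e^{ukR'},\,\e^{-(1-u)k\zeta}\|g\|^{uk}\big\},
\]
and the first entry is the larger one for small $u>0$. Repeating a test makes $k$ large without changing $(x,y)$. So \eqref{eq:binary} gives $D_\alpha^{*,\reg}(\cN\|\cM)\le R'$ for some $\alpha\in(1,2]$, and the exponent is positive.

Finally, suppose that $R<D^{\reg}(\cN\|\cM)$. Choose $k$ and an input for $k$ uses whose outputs have relative entropy greater than $kR$. Use $\lfloor n/k\rfloor$ copies of this input in every block. Fact~\ref{fact:stein}(i) and Lemma~\ref{lemm:converse} give $\Delta^\diamond_{n,K}\to1$.
\end{proof}

\section{Application to Resource Erasure}\label{sec:erasure}

Consider a class of systems closed under tensor products. A resource theory specifies a set $\fF(A\to B)$ of free channels for each pair of systems, and a group of free unitaries on each system. We make three assumptions.
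\begin{enumerate}
\item[(A1)] Each $\fF(A\to B)$ is compact and convex, and contains the completely depolarizing channel. Free channels are closed under tensor products, under feeding $\pi$ into an input subsystem, and under discarding an output subsystem.
\item[(A2)] Free unitaries are closed under tensor products and include the swaps of identical subsystems. Composing a free channel with free unitaries gives a free channel.
\item[(A3)] The input system $A$ of $\cN$ has a finite ensemble of free unitaries with $\E\,U^\dagger YU=\Tr[\pi Y]\one$ for all $Y$.
\end{enumerate}
Assumption (A3) holds whenever the Heisenberg--Weyl operators are free. Examples include separable channels with local unitaries, channels preserving incoherent states with incoherent unitaries, and completely stabilizer-preserving channels with Clifford unitaries.

\begin{defn}[Erasure cost, after \cite{LW19}]\label{defn:cost}
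$\mathrm{Cost}_\eps(\cN)$ is the least $\log K$ for which there are free channels $\mathcal F:A'\to B'$ and $\mathcal G:AA'\to BB'$, free unitary conjugations $\mathcal U_i,\mathcal U_i'$, and probabilities $p_i$ such that
\[
\frac12\Big\|\sum_{i=1}^Kp_i\,\mathcal U_i'\circ(\cN\otimes\mathcal F)\circ\mathcal U_i-\mathcal G\Big\|_\diamond\le\eps .
\]
\end{defn}

\begin{theo}[Asymptotic erasure cost]\label{theo:erasure}
Let $\cN:A\to B$ be a finite-dimensional channel, and assume \textnormal{(A1)--(A3)}. For every $\eps\in(0,1)$,
\[
\lim_{n\to\infty}\frac1n\mathrm{Cost}_\eps(\cN^{\otimes n})=E_{\fF}(\cN):=\lim_{n\to\infty}\frac1n\min_{\cM\in\fF(A^n\to B^n)}D\big(J_\cN^{\otimes n}\big\|J_\cM\big).
\]
\end{theo}

\begin{proof}
The limit defining $E_\fF(\cN)$ is finite and exists by (A1) and subadditivity.

\emph{Direct part.} Let $R>E_\fF(\cN)$. Choose $m$ and a free $\cM$ with $D(J_\cN^{\otimes m}\|J_\cM)<mR$. Any bounded number of uses of $\cN$ can be erased with vanishing error at cost $O(\log n)$: hide each among $n$ completely depolarizing channels and apply Lemma~\ref{lemm:dilution}. We may therefore treat $\cN^{\otimes m}$ as one use, so that $m=1$, and ignore bounded remainders.

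We now have $D(J_\cN\|J_\cM)<R$. The supports of the Choi states are nested, so \eqref{eq:g} is available. Let $\nu:=\Tr_BV\pi V^\dagger$. Choose constants as in Step 1 of the proof of Theorem~\ref{theo:direct}, with $D_\alpha^*(J_\cN\|J_\cM)$ in place of $D_\alpha^*(\cN\|\cM)$. Lemma~\ref{lemm:truncation} gives $\sqrt{g^{\otimes k}}=a+e$ with
\[
\|a\|^2\le\lambda,\qquad\|e\|^2\le\Lambda,\qquad\Tr[\nu^{\otimes k}|e|^2]\le\delta/4 .
\]

Let $n=bk$, $L:=b^2$ and $N:=bL$. For a uniformly random injection $X:[k]\to[L]$, define an operator on the input $A^L$ of one frame by
\[
Y:=(V^{\otimes L})^\dagger\big(\E|e_X|^2\big)V^{\otimes L}.
\]
Under $\pi^{\otimes L}$, its mean is at most $\delta/4$. Its variance is at most $\Lambda^2k^2/L$, because terms on disjoint slots are uncorrelated. Let $P$ be the spectral projection of $Y$ onto $[0,\delta]$. Chebyshev's inequality and a union bound over the frames give
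\begin{align}\label{eq:bad}
\Tr[\pi^{\otimes N}Q]=O(b/L)=O(1/b),\qquad Q:=\one-P^{\otimes b}.
\end{align}

Let $\cW\subseteq\cW_L$ consist of the environment states produced by parallel inputs supported on $P$. The hypotheses of Lemma~\ref{lemm:covering} hold for $\cW$ and $c_x=a_x+e_x$. Moreover, an input $\rho$ supported on $P^{\otimes b}$ produces an environment state adapted to $\cW$. Indeed, an operator $Z\ge0$ on earlier environments pulls back to an operator $Z'\ge0$ on earlier inputs, and the marginal of $\sqrt{Z'}\rho\sqrt{Z'}$ on the next frame is still supported on $P$.

As in \eqref{eq:hidden}, Lemmas~\ref{lemm:covering} and \ref{lemm:dilution} now give a scheme of rate strictly below $R$ whose channel $\Omega$ satisfies
\begin{align}\label{eq:good}
\tfrac12\|(\Omega-\cM^{\otimes N})(\psi)\|_1\le o(1)
\end{align}
uniformly over inputs $\psi$ supported on $P^{\otimes b}$, with any reference system.

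It remains to move an arbitrary input close to this subspace. Draw $U_1,\dots,U_{K'}$ independently from the $N$-fold product of the ensemble in (A3). By \eqref{eq:bad} and Fact~\ref{fact:chernoff}, with $H=1$ and $\eta=1/b$, some choice with $K'=O(b^5)$ satisfies
\[
\frac1{K'}\sum_jU_j^\dagger QU_j\le O(1/b)\,\one .
\]
For a pure input $\psi$, the state $U_j\psi$ is within trace distance $\|QU_j\psi\|$ of a state supported on $P^{\otimes b}$. So \eqref{eq:good} and concavity of the square root give
\[
\frac12\Big\|\frac1{K'}\sum_j\Omega\circ\mathcal U_j-\frac1{K'}\sum_j\cM^{\otimes N}\circ\mathcal U_j\Big\|_\diamond\le o(1)+O(b^{-1/2}).
\]
The second channel is free. The first has the form required by Definition~\ref{defn:cost}, with $\mathcal F=\cM^{\otimes(N-n)}$, because permutations of slots are free. The extra cost is $\log K'=O(\log n)$. Hence the rate $R$ is achievable with vanishing error.

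\emph{Converse part.} Let $R<R'<E_\fF(\cN)$. By (A1) and (A2), the Choi states of the channels in $\fF(A^n\to B^n)$ satisfy the hypotheses of Fact~\ref{fact:stein}(ii). Let $T$ be the resulting test for $J_\cN^{\otimes n}$ at rate $R'$.

Consider a protocol as in Definition~\ref{defn:cost} for $\cN^{\otimes n}$, with $K\le\e^{nR}$. Its Choi state is $\sum_ip_i\xi_i$, where
\[
\xi_i=W_i(J_\cN^{\otimes n}\otimes J_{\mathcal F})W_i^\dagger,\qquad W_i:=U_i^{\mathsf T}\otimes U_i'.
\]
Put $T_i:=W_i(T\otimes\one)W_i^\dagger$. Then $\Tr[\xi_iT_i]=\Tr[J_\cN^{\otimes n}T]\to1$. By (A2), $W_i^\dagger J_{\mathcal G}W_i$ is the Choi state of a free channel. By (A1), so is its marginal on the systems tested by $T$. Thus $\Tr[J_{\mathcal G}T_i]\le\e^{-nR'}$. By Lemma~\ref{lemm:converse}, the trace distance between the two Choi states tends to one, uniformly over protocols. The diamond-norm error is at least this distance.
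\end{proof}

The formula is single-letter in the following two cases.

\begin{remark}[Erasing communication]
Let the free channels be the constant channels, and let all unitaries be free. Then $E_\fF(\cN)$ is the mutual information of $J_\cN$. This is the rate of randomness that makes a channel useless for communication. It is the channel analogue of the cost of erasing correlations found by Groisman, Popescu and Winter \cite{GPW05}.
\end{remark}

\begin{remark}[Erasing coherence]
Let the free channels be those preserving diagonal states, with incoherent unitaries free. Let $\cN(\rho)=\sum_x\langle x|\rho|x\rangle\tau_x$. Then
\[
E_\fF(\cN)=\frac1{\dim A}\sum_xD(\tau_x\|\operatorname{diag}\tau_x).
\]
For the upper bound, compare $\cN$ with $\cN$ followed by dephasing. For the lower bound, dephase the reference and use additivity of the relative entropy of coherence.

For a qubit with $\tau_0=|0\rangle\langle0|$ and $\tau_1=|+\rangle\langle+|$, the cost is $\frac12\log2$ per use. On the other hand, let $\cN'$ be a channel with $\frac12\|\cN'-\cN^{\otimes n}\|_\diamond\le\eps$, and suppose that $\lambda\cM-\cN'$ is completely positive for a free $\cM$. The input $|1\rangle^{\otimes n}$ forces $\lambda\ge(1-\eps)2^n$. So the smooth log-robustness, which is the least such $\log\lambda$, grows at rate at least $\log2$. The cost of Definition~\ref{defn:cost} therefore admits no lower bound by this quantity, contrary to the characterization proposed in \cite{LW19}. The upper bound of \cite{LW19} is unaffected.
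\end{remark}

\section{Conclusions and Discussions}\label{sec:conclusions}

For finite-dimensional channels with finite relative entropy, convex splitting has two thresholds. Keeping the hidden uses together costs $D^{\reg}(\cN\|\cM)$, because the observer knows which inputs to entangle. Scattering them costs $D(\cN\|\cM)$, and this is optimal. The same randomness both hides the uses and prevents the observer from correlating their inputs usefully. Under (A1)--(A3), logarithmically many further random bits also fix the average input, which leads to the Choi-state formula for erasure.

Several questions lie beyond our proofs. Our adaptive observers take the slots in a fixed order, and the stopping argument \eqref{eq:stopping} relies on this. We do not know whether \eqref{eq:main} persists when the observer chooses the order. The exact exponent \eqref{eq:exact} concerns the block scheme, and the best exponent over all schemes remains undetermined. Theorem~\ref{theo:erasure} does not cover theories with nontrivial conserved quantities, such as thermodynamics, where (A3) fails. Finally, convex splitting for states allows a system shared by all positions \cite{ADJ17,CG23}, whereas \eqref{eq:mixture} has none. If such a system has its own input, monogamy limits how it can be entangled with the other inputs. Finding the threshold in that setting is an open problem.

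\end{document}
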